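# Convergence and Sharp Learning-Rate Threshold of Muon with Weight Decay on Normalized Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is usually run with constant decoupled weight decay on networks with normalization layers. Its known guarantees assume global smoothness, which excludes scale-invariant losses, and they require the product $\eta\lambda$ of learning rate and weight decay to be small. We prove two results beyond these limits. First, Muon with weight decay finds an approximate stationary point of every smooth scale-invariant loss in polynomially many steps, at any batch size, with or without Nesterov momentum. Second, if the loss depends only on the column space of the weights, the learning rate need not be small at all. With fixed $\eta\lambda$ and momentum $1-1/T$, Muon without Nesterov momentum converges at rate $\tilde O(T^{-1/2}+(bT)^{-1/4})$ for batch size $b$. This holds for $\eta\lambda\le\gamma^\star=1.5825\ldots$, the root in $(1,2)$ of $(\gamma-1)^4=\gamma(2-\gamma)^3$. For $\gamma^\star<\eta\lambda<2$ the weights stay bounded, but no choice of momentum gives any worst-case rate.

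## 1 Introduction

Muon (Jordan et al., 2024) trains a weight matrix by stepping along the polar factor of a momentum buffer. In large-scale use it is combined with decoupled weight decay. It is also commonly applied to normalized layers, whose loss does not change when the weights are rescaled. The study of Sato, Naganuma and Iiduka (2025) raises two questions about Muon with weight decay.

The first is whether it finds stationary points of the loss. For general smooth losses it does not. The iterates are confined to the ball $\|W\|_{\rm op}\le1/\lambda$, which need not contain a stationary point (Chen et al., 2025; Apte, 2026). Theorem 3.2 of Sato et al. asserts otherwise, but their Lemma C.1 concludes $\|W_t\|_{\rm op}<1$ where the computation gives $1/\lambda$.

For a normalized layer the ball is no restriction, and a different difficulty appears. The curvature grows like $\|W\|^{-2}$ near the origin. The Muon direction, unlike the gradient, need not be orthogonal to $W$, so it can push the weights toward this singularity.

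The second question is how large the learning rate can be. Sato et al. assume $\eta\le1/\lambda$ and conjecture that this condition is not tight. In their ResNet experiments the smallest gradient norms occur near $\eta=1/\lambda$, and training becomes unstable at larger values. At such learning rates the bounds we know of have an error term of constant order.

We address both questions through one observation. When gradients are orthogonal to the weights, the inner product of weights and momentum obeys a recursion in which the gradient does not appear. Our contributions are the following.

- **Convergence on scale-invariant losses** (Theorem 3.1). Sufficiently long momentum keeps the weights away from the origin, and Muon reaches an $\epsilon$-stationary direction in $\mathrm{poly}(1/\epsilon)$ steps. To our knowledge this is the first such guarantee for Muon with constant weight decay.
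- **Convergence at a large fixed learning rate** (Theorem 3.2). For losses of the column space and any fixed $\eta\lambda\le\gamma^\star$, Muon attains, up to logarithms, the rate usually obtained by tuning a vanishing learning rate. No knowledge of the smoothness or the noise is needed.
- **The exact threshold** (Theorem 3.3). The constant $\gamma^\star$ cannot be increased. On this class the condition $\eta\le1/\lambda$ is therefore not tight, and the boundedness condition $\eta<2/\lambda$ is not sufficient.

## 2 Preliminaries

### 2.1 Notation and definitions

The parameter is $W\in\mathbb R^{m\times n}$ with $m\ge n$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_{\rm F},\|\cdot\|_{\rm op},\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Let $|A|=(A^\top A)^{1/2}$, $\operatorname{sym}A=(A+A^\top)/2$ and $\log_+=\max\{\log,0\}$.

The loss is $f=\mathbb E_\xi f_\xi$. The matrix $g_t$ is the average of $b$ fresh, independent, unbiased gradients $\nabla f_\xi(W_t)$, and $\mathbb E_t$ is the expectation over these samples.

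**Algorithm 1 (Muon with weight decay).** For $t=0,1,\dots$:

1. $M_t=\beta M_{t-1}+(1-\beta)g_t$.
2. $C_t=\beta M_t+(1-\beta)g_t$ with Nesterov momentum, and $C_t=M_t$ without it.
3. $O_t\in\operatorname{argmax}\{\langle C_t,O\rangle:O^\top O=I\}$.
4. $W_{t+1}=(1-\eta\lambda)W_t-\eta O_t$.

Throughout,
$$\alpha=1-\beta,\qquad\gamma=\eta\lambda,\qquad q=1-\gamma .$$
Put $S_{t+1}=-M_t/\alpha$, $Z_{t+1}=-C_t/\alpha$ and $V_{t+1}=-O_t$. Then
$$S_{t+1}=\beta S_t-g_t,\qquad W_{t+1}=qW_t+\eta V_{t+1},\qquad\langle V_{t+1},Z_{t+1}\rangle=\|Z_{t+1}\|_*.\tag{1}$$
Here $Z_{t+1}=\beta S_{t+1}-g_t$ with Nesterov momentum, and $Z_{t+1}=S_{t+1}$ without it.

For the losses below, replacing $(W_0,M_{-1},\eta,\lambda)$ by $(aW_0,M_{-1}/a,a\eta,\lambda/a)$ multiplies every iterate by $a$. We may therefore normalize either $\eta$ or $\lambda$ to $1$.

### 2.2 Assumptions

The first assumption is the standard model of a normalized layer (Arora et al., 2019; Li et al., 2022).

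**Assumption 2.1 (scale invariance).** Each $f_\xi$ is $C^1$ on $\{W\ne0\}$ and satisfies $f_\xi(aW)=f_\xi(W)$ for $a>0$. The loss $f$ is $C^2$ there, and $\sup f-\inf f\le L_*$. Whenever $\|W\|_{\rm op}=1$,
$$|\nabla^2f(W)[A,B]|\le L_*\|A\|_{\rm op}\|B\|_{\rm op},\qquad\|\nabla f_\xi(W)-\nabla f(W)\|_{\rm F}\le\sigma\quad\text{a.s.}$$

Every finite average of $C^2$ scale-invariant losses satisfies this for some $L_*$ and $\sigma$.

The remaining assumptions concern the matrix version of this symmetry. In them we normalize $\lambda=1$ and take $0<\gamma<2$.

**Assumption 2.2 (matrix scale invariance).**

(i) Each $f_\xi$ is $C^1$ on the matrices of rank $n$, and $f_\xi(WA)=f_\xi(W)$ whenever $\det A>0$.

(ii) $W_0^\top W_0=I$ and $S_0=\delta W_0$ with $\delta\ge0$. Almost surely, all singular values of $S_1$ are at least some $s_0>0$.

Differentiating (i) at $A=I$ gives $W^\top\nabla f_\xi(W)=0$. Examples include principal subspace objectives, losses built from inner products of whitened features, and linear representations whose task heads are fitted by least squares. For $n=1$, (i) is ordinary scale invariance.

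Part (ii) covers the usual start $M_{-1}=0$ when the first gradient has full rank. Otherwise any tiny $\delta>0$ gives $s_0=\delta$. The dependence on $s_0$ will be logarithmic.

Let $R=\gamma/(1-|q|)\ge1$. For $0<\kappa\le1$, let $\Omega_\kappa$ be the set of matrices whose singular values all lie in $[\kappa,R]$.

**Assumption 2.3 (regularity on $\Omega_\kappa$).** On $\Omega_\kappa$, the loss and its gradient coincide with those of a function on $\mathbb R^{m\times n}$ whose gradient is $L$-Lipschitz in the Frobenius norm, where $L\ge\delta$. Also $\mathbb E\|\nabla f_\xi(W)-\nabla f(W)\|_{\rm F}^2\le\sigma^2$ on $\Omega_\kappa$.

By a cutoff argument, such an $L$ exists whenever $f$ is $C^2$ on the matrices of rank $n$.

## 3 Analysis of Muon's convergence

### 3.1 Scale-invariant losses

The appropriate measure of stationarity is $\|W\|_{\rm op}\|\nabla f(W)\|_*$, which does not change under rescaling. The following theorem is proved in Appendix B.

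**Theorem 3.1.** There is an absolute constant $C$ with the following property. Suppose Assumption 2.1 holds, and let $\epsilon,\zeta\in(0,1)$. Run Muon, with or without Nesterov momentum, from $M_{-1}=0$ and $\eta/\alpha\le\|W_0\|_{\rm op}\le1/\lambda$. Suppose that
$$\alpha\le\frac{\epsilon^2}{C},\qquad T\ge\frac{C\alpha}{\gamma^2\epsilon^2},\qquad b\ge C\,\frac{n\sigma^2}{L_*^2}\,\frac{\alpha^3}{\gamma^2\epsilon^6}\log\frac T\zeta .$$
Then, with probability at least $1-\zeta$, there is a $t\le T$ such that $W_0,\dots,W_t$ are nonzero and
$$\|W_t\|_{\rm op}\|\nabla f(W_t)\|_*\le\epsilon L_* .$$

**Interpretation.** The initialization condition implies $\eta\lambda\le1-\beta$, which is the usual ordering in practice. With $\gamma=\alpha$ small enough, the theorem applies at every batch size, including $b=1$.

Weight decay bounds the norm from above, and the proof shows that momentum bounds it from below. If $\|W_t\|_{\rm op}$ falls well below $\eta/\alpha$, then $\langle W_t,S_t\rangle$ grows in inverse proportion. An energy inequality limits this growth.

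### 3.2 Large learning rates

In Sections 3.2 and 3.3, Muon runs without Nesterov momentum, with $\lambda=1$ and $0<\beta<1$. Write $P_t=|S_t|$ and $V_0=W_0$, so that $S_t=V_tP_t$. Let $\gamma^\star\in(1.5825,1.5826)$ be the unique root in $(1,2)$ of
$$(\gamma-1)^4=\gamma(2-\gamma)^3 .$$

The next two propositions hold along every sample path and use neither smoothness nor unbiasedness. They are proved in Appendix C.

**Proposition 3.1.** Suppose Assumption 2.2 holds and $0<\gamma\le\gamma^\star$. Then every $S_t$ with $t\ge1$ has rank $n$, and every $W_t$ lies in $\Omega_\kappa$ for
$$\kappa=\max\{1-2|q|,\ (\gamma/250)^n\}.\tag{2}$$

**Proposition 3.2.** Under the same hypotheses, for every $T\ge1$,
$$\sum_{t=0}^{T-1}\|W_{t+1}-W_t\|_{\rm F}^2\le\frac{30\gamma}{2-\gamma}\left(nT\log\frac1\beta+\log\frac{\det P_T}{\det P_1}+n\log\frac1\gamma+11n\right).$$
For $\gamma\le1$, the constant $30$ can be replaced by $2$.

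The mean squared step is thus of order $n\gamma(1-\beta)$, although the update $\eta O_t$ has squared norm $n\gamma^2$. This leads to the following theorem, proved in Appendix D.

**Theorem 3.2.** Let $0<\gamma\le\gamma^\star$. Suppose Assumptions 2.2 and 2.3 hold with $\kappa$ as in (2). For every $b\ge1$, $\beta\ge1/2$ and $T\ge1/(1-\beta)$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le C\Lambda\left(n\hat L\sqrt{1-\beta}+\Big(\frac{n^3\hat L^2\sigma^2(1-\beta)}{b}\Big)^{1/4}\right),$$
where $C$ is an absolute constant and
$$\hat L=L+\frac\sigma{\sqrt b},\qquad\Lambda=\frac1\gamma\log\Big(2+\frac{nT(L+\sigma)}{\gamma s_0}\Big).$$

**Interpretation of the rate.** For fixed $\gamma$, $\beta=1-1/T$ and $b\ge\sigma^2/L^2$, the bound is
$$\tilde O\left(\frac{nL}{\sqrt T}+\Big(\frac{n^3L^2\sigma^2}{bT}\Big)^{1/4}\right).\tag{3}$$
The initial loss gap here is at most $2nL$. With that gap, (3) matches the leading terms of the standard bound for Muon without weight decay (Sato et al., 2025, Theorem 3.1), after $\eta$ and $\beta$ there are tuned to $L,\sigma,b$ and $T$.

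For $\gamma\in(1/2,3/2)$, $\kappa$ is bounded below independently of dimension. For other $\gamma$, the constants $L$ and $\sigma$ on $\Omega_\kappa$ may carry a factor exponential in $n$.

**Interpretation of $\eta=1/\lambda$.** At $\gamma=1$ we have $W_t=V_t$ and $S_t^\top g_t=0$. Hence, for $t\ge1$,
$$P_{t+1}^2=\beta^2P_t^2+g_t^\top g_t,\qquad\operatorname{span}W_{t+1}=\operatorname{span}\big(W_t-g_t(\beta P_t)^{-1}\big).$$
This is one-sided Shampoo (Gupta et al., 2018; An et al., 2025) acting on subspaces. The two polar factors of the momentum buffer store the weights and the preconditioner.

### 3.3 Sharpness of the threshold

The following converse is proved in Appendix E.

**Theorem 3.3.** Let $\gamma^\star<\gamma<2$. There are $n,\kappa,s_0,L$, depending only on $\gamma$, with the following property. For every $\beta\in(0,1)$ and every $T$, there are $m$, $W_0$ and a loss satisfying Assumptions 2.2 and 2.3 with $\sigma=\delta=0$, such that
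$$W_t\in\Omega_\kappa\quad\text{and}\quad\|\nabla f(W_t)\|_*\ge1\qquad\text{for all }t<T .$$

The symmetry in Theorem 3.2 also cannot be weakened to Assumption 2.1. Take $n=2$, $\eta=\lambda=1$ and $f(W)=\|We_1\|_2^2/\|W\|_{\rm F}^2$. Every $W_t$ with $t\ge1$ has orthonormal columns, and $\|\nabla f\|_*=1$ at all such matrices.

## 4 Analysis of Muon's critical batch size

Let $T_b$ be the number of steps that our bounds require at batch size $b$. The corresponding stochastic first-order oracle (SFO) complexity is $bT_b$.

**Corollary 4.1.**

(i) Under Assumption 2.1, with $\|W_0\|_{\rm op}=1/\lambda$, accuracy $\epsilon L_*$ is reached with high probability in
$$T_b=\tilde O\big(\epsilon^{-4}(1+b^\star/b)\big)\text{ steps},\qquad b^\star=\frac{n\sigma^2}{L_*^2\epsilon^4}.$$

(ii) In the setting of Theorem 3.2, with fixed $\gamma$ and $b\ge\sigma^2/L^2$, accuracy $\epsilon\le nL$ is reached in
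$$T_b=\tilde O\big(n^2L^2\epsilon^{-2}(1+b^\star/b)\big)\text{ steps},\qquad b^\star=\frac{n\sigma^2}{\epsilon^2}.$$

*Proof.* For (i), take $\gamma=\alpha=\tilde\Theta(\min\{\epsilon^2,\ bL_*^2\epsilon^6/(n\sigma^2)\})$ in Theorem 3.1. For (ii), solve (3) for $T$. ∎

In both cases the SFO bound is constant, up to logarithms, for $b\le b^\star$, and grows linearly afterwards. In (ii), one setting of $\eta,\lambda,\beta$ serves all batch sizes at a given horizon. As in Sato et al. (2025), $b^\star$ is derived from an upper bound. We do not claim that it is the critical batch size of every instance.

## 5 Related works

Muon with constant weight decay has been analyzed as a constrained method by Pethick et al. (2025), Kovalev (2025), Sfyraki and Wang (2025), Chen et al. (2025) and Islamov et al. (2026). These analyses use a uniform smoothness constant and let $\eta\lambda$ tend to zero. Chang et al. (2026) obtain stationarity for a Muon variant by letting the weight decay vanish.

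For SGD, convergence on scale-invariant losses is due to Arora et al. (2019) and, with weight decay, to Li et al. (2022). Both use the orthogonality of the update to the weights. Wen et al. (2026) and Hübler et al. (2026) control the norm under Muon by modifying the algorithm.

| Work | Method | Loss | $\eta\lambda$ | Guarantee |
|---|---|---|---|---|
| Li et al. (2022) | SGD | scale-invariant | small | stationarity |
| Kovalev (2025) | Muon | smooth, star-convex | small | loss gap |
| Chen et al. (2025) | Muon | smooth | small | constrained stationarity |
| Theorem 3.1 | Muon | scale-invariant | small | stationarity |
| Theorems 3.2, 3.3 | Muon | matrix scale-invariant | up to $\gamma^\star$, sharp | stationarity |

Kosson et al. (2024) and Wen et al. (2026) compute equilibrium angular steps from a model of the correlations between updates. The squared step in the latter work is $2\gamma(1-\beta)/(1+q\beta)$. For $\gamma\le1$, the leading term of Proposition 3.2, per step and per column, agrees with this value as $\beta\to1$. Our bound needs no such model.

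Several of our techniques have precedents. The energy in Appendix B is a time-averaged version of the Lyapunov function of Chen et al. (2024, 2025). Replacing a preconditioner by a predictable one, as in Appendix D, follows Ward et al. (2019). Log-determinant potentials are standard in online learning. The Shampoo identity is a matrix analogue of the automatic rate tuning of Wu et al. (2018) and Arora et al. (2019).

## 6 Conclusion

Muon with constant weight decay finds stationary points of scale-invariant losses in polynomial time. For losses of the column space, momentum alone controls the step length, and the largest admissible learning rate is $\gamma^\star/\lambda$.

The results have four limitations.

- We treat one matrix and exact orthogonalization.
- The exponents in Theorem 3.1 are worse than those known for SGD, and we do not know whether they are tight.
- The threshold is proved without Nesterov momentum, and the hard instance has $m$ growing with $T$.
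- Batch normalization does not give matrix scale invariance, so $\gamma^\star$ is not a prediction for the ResNet experiments of Sato et al.

## A Tools for the proofs

We use three published inequalities.

- **Pinelis (1994).** A sum of $k$ Hilbert-space martingale differences, each of norm at most $a$, has norm at least $u$ with probability at most $2e^{-u^2/(2ka^2)}$.
- **Araki and Yamagami (1981).** $\||A|-|B|\|_{\rm F}\le\sqrt2\|A-B\|_{\rm F}$.
- **Ostrowski–Taussky** (see Horn and Johnson, 2013). If $F$ is real and $\operatorname{sym}F\succ0$, then $\det F\ge\det\operatorname{sym}F$.

Eigenvalues $\lambda_i$ are listed in increasing order. Let $\phi(x)=x-1-\log x\ge0$.

**Lemma A.1.** Let $F$ be a real matrix with real eigenvalues and $\operatorname{sym}F\succ0$. Then its eigenvalues are positive, and for every $a>0$,
$$\sum_i\log_+\frac a{\lambda_i(F)}\le\sum_i\log_+\frac a{\lambda_i(\operatorname{sym}F)}.$$

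*Proof.* Put $F$ in Schur form with increasing diagonal. Apply the Ostrowski–Taussky inequality and Cauchy interlacing to its leading $k\times k$ block. This gives $\prod_{i\le k}\lambda_i(F)\ge\prod_{i\le k}\lambda_i(\operatorname{sym}F)$. The case $k=1$ gives positivity. For the inequality, let $k$ be the number of eigenvalues of $F$ below $a$. ∎

**Lemma A.2.** Let $A$ be a real $n\times n$ matrix with $\|A\|_{\rm op}\le1$ and nonnegative real eigenvalues. Put $\nu=\|A\|_{\rm F}^2-\sum_i\lambda_i(A)^2$. Then the eigenvalues $v_i$ of $2I+A+A^\top$ are positive, and $\sum_i\log_+(1/v_i)\le3\nu/2$.

*Proof.* In Schur form, $A=D+N$, where $D\succeq0$ is diagonal, $N$ is strictly triangular and $\|N\|_{\rm F}^2=\nu$. The matrix
$$K=(I+A)(I+D)^{-1}=I+N(I+D)^{-1}$$
has determinant $1$. Its squared singular values $u_i$, in increasing order, therefore satisfy $\sum_i\phi(u_i)=\|K\|_{\rm F}^2-n\le\nu$.

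Since $(I+A)^\top(I+A)\preceq2I+A+A^\top$ and $\|(I+D)^{-1}\|_{\rm op}\le1$, we have $0<u_i\le v_i$. If $v_i<1$, then
$$\log(1/v_i)=\phi(v_i)+1-v_i\le\phi(u_i)+(2-v_i)^2/4.$$
Finally, $2I+A+A^\top\succeq2I+N+N^\top$ gives $\sum_{v_i<1}(2-v_i)^2\le\|N+N^\top\|_{\rm F}^2=2\nu$. ∎

**Lemma A.3.** Let $0<p\le0.583$, $x>0$ and $y=1-p(x-1)>0$. Then
$$\phi(y)\le\phi(x)+0.93\,\frac{1-p^2}2(x-1)^2+\log_+\frac{0.12}y .$$

*Proof.* The ratio $\phi(1+s)/s^2=\int_0^1u(1+su)^{-1}du$ decreases on $(-1,\infty)$. For $x\le1$ this gives $\phi(y)\le\phi(2-x)\le\phi(x)$.

For $x>1$, put $\tau=1-y\in(0,1)$. We claim that
$$\phi(y)-\log_+(0.12/y)\le1.61\tau^2 .$$
For $y\ge0.12$ this follows from $\phi(0.12)/0.88^2\le1.61$. For $y<0.12$ the left side is at most $\phi(0.12)$, and $\tau>0.88$.

Also $\phi(x)\ge\phi(1+1.715\tau)\ge\tau^2\phi(2.715)\ge0.71\tau^2$. The difference of the two bounds is $0.9p^2(x-1)^2$, and $0.9p^2\le0.306\le0.93(1-p^2)/2$. ∎

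## B Proof of Theorem 3.1

Rescale the weights and the loss so that $\eta=L_*=1$. Put
$$N=1/\alpha,\quad E=\epsilon^2N\ge C,\quad r_t=\|W_t\|_{\rm op},\quad c_t=\langle W_t,S_t\rangle,\quad K_t=\|Z_t\|_* .$$
Then $\gamma\le\alpha$, $r_0\ge N$, $r_t\le1/\gamma$ and $\|W_{t+1}-W_t\|_{\rm op}\le2$.

By homogeneity, the Hessian at $W$ has norm at most $\|W\|_{\rm op}^{-2}$. Euler's identity gives $\langle W_t,g_t\rangle=0$ and $\nabla^2f(W)[W,\cdot]=-\nabla f(W)$. Hence $\|\nabla f(W_t)\|_*\le1/r_t$.

We choose small constants $a_0,a_1,a_2$ and then a large $C$, in this order. The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants independent of these four.

Set $h=\lfloor N/40\rfloor$, $\ell=\lceil a_2E\rceil$ and $t_1=h+\ell+1\le N/4$. Let $\tau$ be the first time at which one of the following holds:

(a) $t=T$;  (b) $r_t<\sqrt N+16\ell$;  (c) $r_t\|\nabla f(W_t)\|_*\le\epsilon$.

It suffices to exclude (a) and (b) at time $\tau$. Neither holds for $t\le N/4$, so assume $\tau>t_1$.

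**Step 1: short windows.** To define the process at all times, set all gradients at $W=0$ to zero. If $k\le r_s/4$, then $r_j\ge r_s/2$ for $s\le j\le s+k$. Apply Pinelis's inequality conditionally on the past at time $s$, and take a union bound. With probability at least $1-\zeta$,
$$\Big\|\sum_{j=s}^{s+k-1}\big(g_j-\nabla f(W_j)\big)\Big\|_*\le\frac{\varsigma\sqrt k}{r_s}\qquad\text{whenever }s+k\le T,\ 1\le k\le r_s/4,\tag{4}$$
where $\varsigma=O(\sigma\sqrt{n\log(T/\zeta)/b})$. We work on this event. The condition on $b$ gives
$$\varsigma\le O(C^{-1/2})\,\gamma E^{3/2}\le O(C^{-1/2})\,\epsilon^2\sqrt E .\tag{5}$$
In particular, $(1+\varsigma)/E$ can be made arbitrarily small. Also $\|g_t\|_*\le(1+\varsigma)/r_t$ for $t<\tau$.

Let $w_k=\sum_{j<k}\beta^j$, so that $w_k\ge k/2$ for $k\le N/2$. Suppose $s\ge1$, $s+k\le T$, $s\le i\le s+k$ and $1\le k\le r_i/16$. Then
$$\|Z_{s+k}-\beta^kZ_s+w_k\nabla f(W_i)\|_*=O\big(k^2/r_i^2+\varsigma\sqrt k/r_i\big).\tag{6}$$

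To see this, let $\Sigma=\sum_{j=s}^{s+k-1}\beta^{s+k-1-j}g_j$. The difference $\beta^kZ_s-Z_{s+k}$ equals $\Sigma$ without Nesterov momentum, and $\beta\Sigma+g_{s+k-1}-\beta^kg_{s-1}$ with it. In both cases the coefficients sum to $w_k$. Each true gradient involved is within $O(k/r_i^2)$ of $\nabla f(W_i)$. The noise is bounded by (4) and summation by parts.

**Step 2: alignment of weights and momentum.** We claim that
$$c_tr_t\ge J:=a_1EN\qquad(h<t\le\tau).\tag{7}$$
By (1) and $\langle W_t,g_t\rangle=0$, we have $c_{t+1}=q\beta c_t+\langle V_{t+1},S_{t+1}\rangle$. Also $\langle W_t,Z_{t+1}\rangle$ equals $\beta c_t$ or $\beta^2c_t$. For both variants and $t<\tau$, it follows that
$$c_{t+1}\ge q\beta c_t+K_{t+1}-\frac{2(1+\varsigma)}{r_t},\qquad K_{t+1}\ge\frac{\beta^2c_t}{r_t}.\tag{8}$$
We prove (7) by induction on $t$.

*Case $r_t\ge N/9$.* We show the stronger bound $c_tr_t\ge4J$. For $t-h-1\le j\le t$ we have $|r_j-r_t|\le r_t/2$.

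Take $k=\lceil a_0\epsilon N\rceil$ and $t-h\le s\le t-k$. Condition (c) fails at time $s$. By (5), and (6) with $i=s$,
$$K_s+K_{s+k}\ge\frac{k\epsilon}{r_s}\Big(\frac12-O(a_0)-O\big((Ca_0)^{-1/2}\big)\Big)\ge\frac{k\epsilon}{4r_s}.$$
Summing over $s$ gives $\sum_{j=t-h}^tK_j\gtrsim a_0EN/r_t$.

If $t-h-1>h$, unroll the first inequality of (8) from time $t-h-1$, where $c_{t-h-1}\ge0$ by induction. Otherwise unroll it from $c_0=0$. In that case $|r_j-r_0|\le r_0/2$ for all $j\le t$. Since $(q\beta)^h\ge1/2$, both cases give
$$c_t\ge\frac12\sum_{j=t-h}^tK_j-O\big(N(1+\varsigma)/r_t\big)\ge4J/r_t,$$
for suitable $a_1$ and large $C$.

*Case $r_t<N/9$.* Let $s<t$ be the last time with $r_s\ge N/9$. Then $s>h$, and $\sqrt N\le r_j\le N/8$ for $s\le j<t$.

The induction hypothesis gives $2(1+\varsigma)/r_j\le\alpha c_j$. Therefore (8) and (1) give
$$c_{j+1}\ge c_j(1+1/r_j-4\alpha),\qquad r_{j+1}\ge r_j(1-1/r_j-\alpha).$$
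The first factor is at least $1+1/(2r_j)$. The product of the two factors is at least $1-5\alpha-r_j^{-2}\ge1-6\alpha$. Thus
$$\frac1{c_{j+1}r_{j+1}}\le\frac{1+7\alpha}{c_jr_j},\qquad\frac1{c_{j+1}}\le\frac1{c_j}-\frac1{3c_jr_j}.$$
Hence $\frac1{c_jr_j}+\frac{21\alpha}{c_j}$ is nonincreasing for $s\le j\le t$. By the first case, its value at $s$ is at most $(1+21/8)/(4J)\le1/J$. This proves (7).

**Step 3: energy.** For $t_1\le t\le\tau$, define
$$\bar K_t=\frac1{w_\ell}\sum_{j<\ell}\beta^jK_{t-j},\qquad\mathcal H_t=f(W_t)-\inf f+\bar K_t .$$
By (7), (8) and $r_{t-j-1}\le2r_t$, we have $\bar K_t\ge J/(8r_t^2)$.

For $t<\tau$, apply (6) with $k=\ell$ and $i=t$:
$$\begin{aligned}\bar K_{t+1}-\beta\bar K_t&=\frac{K_{t+1}-\beta^\ell K_{t+1-\ell}}{w_\ell}\le\frac{\langle V_{t+1},Z_{t+1}-\beta^\ell Z_{t+1-\ell}\rangle}{w_\ell}\\&\le-\langle V_{t+1},\nabla f(W_t)\rangle+O\Big(\frac\ell{r_t^2}+\frac\varsigma{\sqrt\ell\,r_t}\Big).\end{aligned}$$
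By Taylor's formula and $\langle W_t,\nabla f(W_t)\rangle=0$,
$$f(W_{t+1})-f(W_t)\le\langle V_{t+1},\nabla f(W_t)\rangle+O(r_t^{-2}).$$
Add the two bounds, and use (5) and $r_t\le1/\gamma$:
$$\mathcal H_{t+1}-\mathcal H_t\le\frac E{r_t^2}\Big(-\frac{a_1}8+O(a_2)+O\big((Ca_2)^{-1/2}\big)\Big)\le-\frac{a_1E\gamma^2}{16}.$$

For $1\le j\le t_1$, (4) gives $K_j=O((N+\varsigma\sqrt N)/r_0)=O(1)$. Hence $\mathcal H_\tau\le\mathcal H_{t_1}=O(1)$.

It follows that $J/(8r_\tau^2)=O(1)$, that is, $r_\tau\gtrsim\sqrt{a_1}\,\epsilon N$. This excludes (b), because $\sqrt N+16\ell\le(C^{-1/2}+32a_2)\epsilon N$.

Since $\mathcal H_\tau\ge0$, we also have $\tau\le N/4+O(1/(a_1E\gamma^2))$. This excludes (a), because $T\ge C/(E\gamma^2)\ge CN$. ∎

## C Proofs of Propositions 3.1 and 3.2

Here $\eta=\gamma$. Since $R=|q|R+\gamma$, induction gives $\|W_t\|_{\rm op}\le R<3.8$. Define
$$B_t=W_t^\top S_t,\quad H_t=W_t^\top W_t,\quad X_t=W_t^\top V_{t+1},\quad Y_t=W_{t+1}^\top V_{t+1}=\gamma I+qX_t .$$
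From $W_t^\top g_t=0$ and (1),
$$X_tP_{t+1}=\beta B_t,\qquad B_{t+1}=q\beta B_t+\gamma P_{t+1}=Y_tP_{t+1},\tag{9}$$
$$H_{t+1}=q^2H_t+\gamma^2I+2q\gamma\operatorname{sym}X_t,\qquad X_tX_t^\top\preceq H_t.\tag{10}$$
In particular, every $B_t$ is symmetric.

### C.1 Positivity of $B_t$

We show by induction that $B_t\succ0$ for $t\ge1$. If $B_t\succ0$, then $P_{t+1}\succ0$ by (9). The matrix $X_t=\beta B_tP_{t+1}^{-1}$ then has positive eigenvalues $x_{t,i}$. At $t=0$ we have $P_1\succ0$ by assumption, and $0\le x_{0,i}\le1$.

The eigenvalues of $Y_t=B_{t+1}P_{t+1}^{-1}$ are $y_{t,i}=1+q(x_{t,i}-1)$. Moreover, $B_{t+1}\succ0$ exactly when they are all positive. For $q\ge0$ they are at least $\gamma$, and the induction is complete.

Now let $p=-q>0$, and put
$$\nu_t=\|W_t\|_{\rm F}^2-\sum_ix_{t,i}^2\ge0,\qquad\mathcal L_t=\sum_i\log_+\frac{0.12}{y_{t,i}},\qquad\omega=1-p^2-\frac{p^4}{(1-p)^2}.$$
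The function $\omega$ decreases in $p$ and vanishes at $p^\star=\gamma^\star-1$. Thus $\omega\ge0$. Along with $y_{t,i}>0$, we prove
$$\mathcal L_0=\mathcal L_1=0,\qquad\mathcal L_t\le\min\{\nu_{t-2}/6,\ 3n/2\}\quad(t\ge2).\tag{11}$$
At $t=0$ we have $y_{0,i}\ge1$.

Let $t\ge1$. Both $X_t$ and $Y_{t-1}$ are products of $B_t$ with a symmetric matrix. The map $X\mapsto B_t^{-1/2}XB_t^{1/2}$ therefore makes both $Y_t$ and $X_{t-1}$ symmetric, and it makes the latter positive semidefinite. Hence
$$F_t=Y_t-p^3X_{t-1}$$
has real eigenvalues, and $\lambda_i(F_t)\le\lambda_i(Y_t)$.

Since $pX_t=\gamma I-Y_t$, (10) gives
$$\gamma^2I-2\gamma\operatorname{sym}Y_t\preceq p^2X_tX_t^\top\preceq p^4H_{t-1}+p^2\gamma^2I-2p^3\gamma\operatorname{sym}X_{t-1}.$$
Rearranging,
$$2\gamma\operatorname{sym}F_t\succeq\gamma^2(1-p^2)I-p^4H_{t-1}.\tag{12}$$

If $t=1$, then $H_0=I$, and (12) gives $\operatorname{sym}F_t\succeq I/4$. If $p\le1/2$, then $\omega\ge1/2$, and $H_{t-1}\preceq R^2I$ gives $\operatorname{sym}F_t\succeq\gamma\omega I/2\succeq I/4$. In both cases $y_{t,i}\ge1/4$ and $\mathcal L_t=0$.

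It remains to treat $t\ge2$ and $1/2<p\le p^\star$. Put $A=X_{t-2}/R$. By (10) and $R=pR+\gamma$,
$$H_{t-1}\preceq R^2I-p\gamma R(2I+A+A^\top).$$
Substituting into (12),
$$\operatorname{sym}F_t\succeq\frac\gamma2\Big(\omega I+\frac{p^5}{1-p}(2I+A+A^\top)\Big).$$
The quantity
$$\omega+\frac{p^5}{1-p}=1-p^2-p^4-\frac{p^5}{(1-p)^2}$$
decreases in $p$, and at $p^\star$ it equals $(p^\star)^5/(1-p^\star)>0.16$. Therefore $\lambda_i(\operatorname{sym}F_t)\ge0.12\min\{1,v_i\}$, with $v_i$ as in Lemma A.2.

Lemmas A.1 and A.2 now give $y_{t,i}>0$ and $\mathcal L_t\le3\nu_{t-2}/(2R^2)$. Since $R\ge3$ and $\nu_{t-2}\le nR^2$, this proves (11) and completes the induction.

### C.2 Proof of Proposition 3.1

We have shown that $P_t\succ0$ for $t\ge1$. By (1), the smallest singular value of $W_{t+1}$ is at least $\gamma-|q|R=R(1-2|q|)$, which gives the first bound in (2).

It is also at least $R^{-n}\det Y_t$. For $q\ge0$ we have $R=1$ and $\det Y_t\ge\gamma^n$. For $q<0$, (11) gives $\det Y_t\ge(0.12e^{-3/2})^n$, and $0.12e^{-3/2}/3.8\ge\gamma/250$. ∎

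### C.3 Proof of Proposition 3.2

Let $D_t=V_{t+1}-W_t=(W_{t+1}-W_t)/\gamma$. Define $\nu_t$ as above for either sign of $q$. Taking traces and using (10),
$$\|D_t\|_{\rm F}^2=\sum_i(x_{t,i}-1)^2+\nu_t,\qquad\|W_{t+1}\|_{\rm F}^2=\sum_iy_{t,i}^2+q^2\nu_t .$$
For $t\ge1$, (9) gives $\det B_{t+1}/\det(\beta B_t)=\prod_iy_{t,i}/x_{t,i}$.

Put $\Psi_t=\log\det B_t-\frac12\|W_t\|_{\rm F}^2$. Since $\frac12x^2-\log x=\frac12+\frac12(x-1)^2+\phi(x)$, we obtain the identity
$$\Psi_{t+1}-\Psi_t+n\log\frac1\beta=\frac{1-q^2}2\|D_t\|_{\rm F}^2+\sum_i\big(\phi(x_{t,i})-\phi(y_{t,i})\big).\tag{13}$$

If $q\ge0$, then $y_{t,i}$ lies between $1$ and $x_{t,i}$, so the last sum is nonnegative.

If $q<0$, use Lemma A.3, (11), $1/6\le0.93(1-q^2)/2$ and $\nu_0\le n$. Summing (13) then gives
$$\frac{1-q^2}{30}\sum_{t=1}^{T-1}\|D_t\|_{\rm F}^2\le\Psi_T-\Psi_1+nT\log\frac1\beta+n.$$
For $q\ge0$ the same bound holds with $2$ in place of $30$.

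Finally, we have
$$\det B_T\le R^n\det P_T,\qquad\det B_1\ge(\gamma/2)^n\det P_1,\qquad\|W_1\|_{\rm F}^2\le nR^2,\qquad\|D_0\|_{\rm F}^2\le4n.$$
Substituting these bounds and $1-q^2=\gamma(2-\gamma)$ gives the claim. For $q\ge0$ we use $R=1$. ∎

## D Proof of Theorem 3.2

In this section $C$ denotes absolute constants, and $\sigma_b=\sigma/\sqrt b$. All $W_t$ and $V_t$ lie in $\Omega_\kappa$.

By invariance, $f$ has a global minimizer with orthonormal columns, and its gradient vanishes there. Hence $f(W_0)-\min f\le2nL$, and $\|\nabla f\|_{\rm F}\le5\sqrt nL$ on $\Omega_\kappa$. Jensen's inequality gives
$$\mathbb E\log\det P_T\le n\log\mathbb E\|S_T\|_{\rm F}\le n\log\big(6nT(L+\sigma)\big).$$
By Proposition 3.2 and $\alpha T\ge1$,
$$\frac1T\Big(\frac n\gamma+\sum_{t<T}\mathbb E\|D_t\|_{\rm F}^2\Big)\le\mu^2:=Cn\Lambda\alpha .\tag{14}$$

**Step 1: descent.** With $D_{-1}=0$, we have $V_t-W_t=qD_{t-1}$ and
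$$\Delta_t:=V_{t+1}-V_t=D_t-qD_{t-1}.$$
Put $d_t^2=\mathbb E_t\|D_t\|_{\rm F}^2+\|D_{t-1}\|_{\rm F}^2$, and define
$$G_t=\nabla f(V_t),\quad\tilde P_t=|\beta S_t-\nabla f(W_t)|+\hat LI,\quad U_t=G_t\tilde P_t^{-1},\quad Q_t=\langle G_t,U_t\rangle .$$
These quantities are determined before $g_t$ is drawn, and $Q_t\ge\hat L\|U_t\|_{\rm F}^2$. The Araki–Yamagami inequality gives $\mathbb E_t\|P_{t+1}-\tilde P_t\|_{\rm op}^2\le9\hat L^2$.

We have $-g_t=\Delta_tP_{t+1}+V_t(P_{t+1}-\beta P_t)$ and $V_t^\top U_t=0$. Hence
$$\langle G_t,\Delta_t\rangle=-\langle g_t,U_t\rangle-\langle\Delta_t(P_{t+1}-\tilde P_t),U_t\rangle .$$
Since $\|\nabla f(W_t)-G_t\|_{\rm F}\le Ld_t$ and $\mathbb E_t\|\Delta_t\|_{\rm F}^2\le2d_t^2$,
$$\mathbb E_t\langle G_t,\Delta_t\rangle\le-Q_t+6\hat Ld_t\|U_t\|_{\rm F}\le-Q_t/2+18\hat Ld_t^2 .$$
Smoothness gives $\mathbb E_tf(V_{t+1})\le f(V_t)-Q_t/2+19\hat Ld_t^2$. Summing and using (14),
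$$\frac1T\sum_{t<T}\mathbb EQ_t\le C\hat L\mu^2.\tag{15}$$

**Step 2: size of the preconditioner.** Since $\langle W_t,g_t\rangle=0$,
$$\operatorname{tr}P_{t+1}=\langle V_{t+1},\beta S_t-g_t\rangle\le\beta\operatorname{tr}P_t-\langle D_t,g_t\rangle .$$
Smoothness gives
$$-\langle D_t,\nabla f(W_t)\rangle\le\frac{f(W_t)-f(W_{t+1})}\gamma+L\|D_t\|_{\rm F}^2.$$
Sum over $t$, and bound the noise term by Cauchy–Schwarz:
$$\alpha\sum_{t=1}^T\mathbb E\operatorname{tr}P_t\le n\delta+2nL/\gamma+TL\mu^2+T\sigma_b\mu .$$
By convexity of the nuclear norm, $\operatorname{tr}\tilde P_t\le\mathbb E_t\operatorname{tr}P_{t+1}+n\hat L$. Therefore
$$\frac1T\sum_{t<T}\mathbb E\operatorname{tr}\tilde P_t\le\frac C\alpha(\hat L\mu^2+\sigma_b\mu).\tag{16}$$

**Step 3: conclusion.** We have
$$\|G_t\|_*\le\|G_t\tilde P_t^{-1/2}\|_{\rm F}\|\tilde P_t^{1/2}\|_{\rm F}=(Q_t\operatorname{tr}\tilde P_t)^{1/2},$$
and $\|\nabla f(W_t)-G_t\|_*\le\sqrt nL\|D_{t-1}\|_{\rm F}$. By Cauchy–Schwarz and (14)–(16),
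$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le\frac C{\sqrt\alpha}\Big(\hat L\mu^2+\sqrt{\hat L\sigma_b}\,\mu^{3/2}\Big)+\sqrt nL\mu .$$
Substitute $\mu^2=Cn\Lambda\alpha$ and use $\Lambda\ge0.4$. ∎

## E Proof of Theorem 3.3

Let $p=\gamma-1$. The hypothesis $\gamma>\gamma^\star$ is equivalent to
$$p^2R^2+\gamma^2>\gamma^2/p^2.\tag{17}$$
We construct a trajectory of (1) with $W_t^\top g_t=0$, and then a loss that produces it. The first $n'=n-1$ columns are built in Steps 1–3, starting from $n'$ standard basis vectors.

A *fresh* vector is a standard basis vector of $\mathbb R^m$ that has not been used before. A fresh matrix has distinct fresh columns. All constants below depend only on $\gamma$.

**Admissible moves.** Suppose we have $W$, with $H=W^\top W\succ0$, and a symmetric matrix $B$. Call $P\succ0$ *admissible* if $X=BP^{-1}$ satisfies $XX^\top\prec H$. For such $P$ and a fresh matrix $F$, set
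$$V=WH^{-1}X+F(I-X^\top H^{-1}X)^{1/2},\qquad W_+=\gamma V-pW,\qquad Y=\gamma I-pX .$$
Then $V^\top V=I$ and $W^\top VP=B$. The matrix $F^\top W_+$ is invertible, and
$$B_+:=W_+^\top VP=\gamma P-pB=YP,\qquad H_+:=W_+^\top W_+=YY^\top+p^2(H-XX^\top).\tag{18}$$

Start from $H_0=I$, $B_0=0$ and $S_0=0$. Any admissible sequence $P_1,P_2,\dots$ defines a trajectory through
$$S_t=\beta^{t-1}V_tP_t,\qquad g_t=\beta S_t-S_{t+1}.$$
This trajectory satisfies $W_t^\top g_t=0$, and the matrices $W_t$ do not depend on $\beta$.

**Step 1: making $\|W\|_{\rm op}$ nearly $R$.** Let $J$ be the $n'\times n'$ upper shift matrix. For $0<\varepsilon<1$, put
$$K=\varepsilon\operatorname{diag}(1/n',2/n',\dots,1)-(1-\varepsilon)J .$$
Then $\|K\|_{\rm op}\le1$, and $K$ has distinct eigenvalues in $(0,1)$. Let $\Gamma$ be a real matrix of its eigenvectors.

Take $P_1=\Gamma\Gamma^\top$, so that $X_0=0$ and $Y_0=\gamma I$. For $t\ge1$, take
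$$X_t=Y_{t-1}K,\qquad P_{t+1}=X_t^{-1}B_t .$$
By induction, $\Gamma$ diagonalizes $X_t$ and $Y_t$, with eigenvalues in $(0,\gamma]$. Hence $P_{t+1}$ and $B_{t+1}$ have the form $\Gamma D\Gamma^\top$ with $D$ positive diagonal. The moves are admissible, since (18) gives $X_tX_t^\top\preceq Y_{t-1}Y_{t-1}^\top\prec H_t$.

We have $Y_t=\gamma\sum_{j=0}^t(-pK)^j$. The unit vector $u=(1,\dots,1)^\top/\sqrt{n'}$ satisfies $\|Ku+u\|_2\le2\varepsilon+1/\sqrt{n'}$. Therefore $\|Y_tu\|_2$ is arbitrarily close to $R$ for suitable $t,n',\varepsilon$.

By (17), we can fix these three so that the current state $(H,B)$ has $\lambda_{\max}(p^2H+\gamma^2I)>\gamma^2/p^2$.

**Step 2: making $B$ singular.** For large $a$, the move $P=aI$ is admissible. As $a\to\infty$, it gives $B_+/(\gamma a)\to I$ and $H_+\to p^2H+\gamma^2I$. Put
$$P^\circ=(B_+H_+^{-1}B_+)^{1/2},\qquad X^\circ=B_+(P^\circ)^{-1}.$$
Then $X^\circ X^{\circ\top}=H_+$ and $X^\circ\to(p^2H+\gamma^2I)^{1/2}$.

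Fix $a$ so large that $B_+\succ0$ and $X^\circ$ has an eigenvalue $\theta\gamma/p$ with $\theta>1$. The next move $P=\theta P^\circ$ is admissible and makes $Y$ singular.

We have reached a time $k$, depending only on $\gamma$, and a unit vector $z$ with $W_k^\top\hat Sz=0$, where $\hat S=V_kP_k$.

**Step 3: large moves with bounded gradients.** Take a fresh matrix $F$ and fresh vectors $e_1,e_2,\dots$. Put $A=(\hat S+F)(I-zz^\top)$. For $1\le j\le T$, define
$$S_{k+j}=\beta^{k+j-1}A+u_jz^\top,\qquad u_1=2^{-T}e_1,\qquad u_{j+1}=\beta u_j+\|u_j\|_2e_{j+1}.$$
The corresponding gradients are
$$g_k=\beta^k\hat Szz^\top-\beta^kF(I-zz^\top)-u_1z^\top,\qquad g_{k+j}=-\|u_j\|_2\,e_{j+1}z^\top .$$
They are bounded, since $\|u_j\|_2\le1$, and they satisfy $W_t^\top g_t=0$.

Let $|A|^\dagger$ be the pseudoinverse of $|A|$. Its kernel is spanned by $z$. The polar factor of $S_{k+j}$ is $A|A|^\dagger+u_jz^\top/\|u_j\|_2$. Consequently
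$$F^\top W_{k+j}=(1-q^j)|A|^\dagger,\qquad e_j^\top W_{k+j}=\rho_jz^\top\quad\text{with }\rho_j\ge\gamma/\sqrt2 .$$
Since $1-q^j\ge1-p^2$, the singular values of all iterates are bounded below by a positive constant.

Moreover, every $W_t$ with $t\ge1$ has a row that is zero in all earlier iterates and whose norm is bounded below by a positive constant.

**Step 4: the last column.** On separate coordinates, run (1) for a single column. Start from a fresh vector $w_0$, and use a fresh gradient at every step. Let $s_t$ be its buffer, and let $v_t=s_t/\|s_t\|_2$, with $v_0=w_0$.

The newest coordinate gives $\|w_t\|_2\ge\gamma/\|s_t\|_2$ for $t\ge1$. For $1\le j\le t$ we have $\|v_j-v_{j-1}\|_2\le2/\|s_j\|_2$ and $\|s_t\|_2\le(t-j+1)\|s_j\|_2$. Thus
$$\|v_t-w_t\|_2\le\sum_{j=1}^tp^{t-j+1}\|v_j-v_{j-1}\|_2\le\frac{2p}{(1-p)^2\|s_t\|_2}.$$
The first estimate bounds $\|w_t\|_2$ below when $\|s_t\|_2$ is small, and the second does so when it is large.

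Combine the two trajectories block-diagonally. The polar factor of a block-diagonal matrix is computed block by block, so the result is a trajectory of (1). It satisfies
$$W_t\in\Omega_\kappa,\qquad W_t^\top g_t=0,\qquad1\le\|g_t\|_*\le C$$
for constants $\kappa$ and $C$. The singular values of $S_1$ are at least $s_0=\min\{1,\lambda_{\min}(\Gamma\Gamma^\top)\}$.

**Step 5: the loss.** Let $\Pi(W)=W(W^\top W)^{-1}W^\top$ and $\Pi_t=\Pi(W_t)$. By the last statement of Step 3, there is a constant $d>0$ with $\|\Pi_t-\Pi_s\|_{\rm F}\ge d$ for all $s\ne t$.

Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1/9,\infty)$. Define
$$f(W)=\sum_{t<T}\chi\big(\|\Pi(W)-\Pi_t\|_{\rm F}^2/d^2\big)\,\langle g_tW_t^\top,\Pi(W)\rangle .$$
This function depends only on the column space of $W$, and its summands have disjoint supports.

Differentiating $\Pi(W)W=W$ at $W_t$ in a direction $E$ gives $\mathrm d\Pi[E]\,W_t=(I-\Pi_t)E$. Since $\Pi_tg_t=0$, it follows that $\nabla f(W_t)=g_t$. Muon on $f$ therefore follows the constructed trajectory.

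On the matrices with singular values in $[\kappa/2,2R]$, the function $f$ and its first two derivatives are bounded independently of $m$, $T$ and $\beta$. Multiplying $f$ by a fixed smooth cutoff function of $W^\top W$ gives the extension required by Assumption 2.3, with $L$ depending only on $\gamma$. ∎
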